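\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\dTV}{d_{\rm TV}}
\newcommand{\eps}{\epsilon}

\title{Limits on normalising transformations of the maximum likelihood estimator in exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how close to normal the maximum likelihood estimator can be brought by a transformation, for $n$ independent observations from an exponential family of fixed dimension. The transformation may be irregular, randomised and dependent on $n$, and the normal laws may have arbitrary means and covariances. The error is the Le Cam distance, taken uniformly over a ball inside the parameter space. With one parameter, the smallest error has exact order $n^{-1}$ for every family but two: it is zero for the normal location family and of exact order $n^{-2}$ for the compound Poisson--exponential family. In any dimension, on small balls, the exact order is $n^{-1/2}$ if no smooth parametrisation removes the skewness. If one does, the exact order is $n^{-1}$, unless the family satisfies an identity of Ray--Knight type. In that case the order lies between $n^{-2}$ and $n^{-3/2}$, except for normal location families. When some convolution power of the family has an absolutely continuous component, the same results hold for one-to-one transformations in total variation.
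\end{abstract}

\section{Introduction}\label{sec:intro}

The Delta method passes the asymptotic normality of the maximum likelihood estimator (MLE) on to its smooth functions. Let $X_1,\ldots,X_n$ be i.i.d.\ random vectors in $\R^d$ with law
\[
P_\theta({\rm d}x)=\exp\{\theta\cdot x-\Lambda(\theta)\}\,\nu({\rm d}x),\qquad\theta\in\Theta .
\]
Here $\nu$ is not concentrated on a hyperplane, and $\Theta$, the interior of $\{\Lambda<\infty\}$, is non-empty. Write $\mu=\nabla\Lambda$ for the mean and $g_\theta=\nabla^2\Lambda(\theta)$ for the Fisher information. The MLE solves $\mu(\hat\theta_n)=\bar X_n$, and the following is classical.

\begin{theorem}[Delta method for the MLE]
If $q:\Theta\to\R^d$ is differentiable at $\theta$, then under $P_\theta$
\[
\sqrt n\,\big(q(\hat\theta_n)-q(\theta)\big)\xrightarrow[n\to\infty]{\rm d}\Nor\big(0,\;Dq(\theta)\,g_\theta^{-1}Dq(\theta)^{\top}\big).
\]
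\end{theorem}

The limit is normal for every $q$, but the error depends on $q$. \citet{AL} use the choice $q=\mu$ to obtain explicit bounds of order $n^{-1/2}$, and their bounds for the exponential distribution change with the parametrisation. We ask how small the error can be made by the best choice of $q$.

Let $U$ be an open ball with closure in $\Theta$, and put
\begin{equation}\label{defT}
T_n(U)=\inf_{q}\ \sup_{\theta\in U}\ \inf_{a,\Sigma}\ \dTV\big(\mathcal L_\theta(q(\bar X_n)),\,\Nor_d(a,\Sigma)\big).
\end{equation}
The first infimum is over all one-to-one Borel maps $q:\R^d\to\R^d$, and $\Sigma$ is positive definite. We let $q$ act on $\bar X_n$ because the MLE can fail to exist, with exponentially small probability. The map may depend on $n$ but not on $\theta$, and injectivity prevents it from discarding information.

For discrete families one has to allow randomisation. The Le Cam distance between families $(Q_\theta)_{\theta\in U}$ and $(Q'_\theta)_{\theta\in U}$ is the infimum of those $\eps$ for which there are Markov kernels $R,R'$ with $\dTV(RQ_\theta,Q'_\theta)\le\eps$ and $\dTV(R'Q'_\theta,Q_\theta)\le\eps$ for all $\theta\in U$. With $P_{n,\theta}$ the law of $S_n=n\bar X_n$, let
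\begin{equation}\label{defD}
\Delta_n(U)=\inf_{a(\cdot),\,\Sigma(\cdot)}\ \text{Le Cam distance}\Big((P_{n,\theta})_{\theta\in U},\ \big(\Nor_d(a(\theta),\Sigma(\theta))\big)_{\theta\in U}\Big).
\end{equation}
No regularity is required of $a(\cdot)$ or $\Sigma(\cdot)$. A one-to-one Borel map has a Borel left inverse, so $\Delta_n(U)\le T_n(U)$.

We show that, near a point $\theta_0$, the size of these quantities is governed by three conditions of increasing strength.
\begin{itemize}
\item[(S)] There is a smooth diffeomorphism $q$ on a neighbourhood of $\theta_0$ such that, on that neighbourhood and for all $v\in\R^d$,
\begin{equation}\label{skew}
\mathcal S_g(q)[v]:=v\cdot g\,(Dq)^{-1}D^2q[v,v]=\tfrac23\,D^3\Lambda[v,v,v].
\end{equation}
\item[(Q)] Near $\theta_0$ we have $\Lambda=c+\frac12b^\top A^{-1}b$, where $c\in\R$, $b\in\R^d$ and the symmetric $d\times d$ matrix $A$ are affine functions of $\theta$, and $A(\theta_0)$ is positive definite.
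\item[(N)] $\Lambda$ is a quadratic polynomial, that is, $(P_\theta)$ is a normal location family.
\end{itemize}
Condition (S) says that the leading third cumulants of $q(\hat\theta_n)$ vanish. Condition (Q) is equivalent to an identity in law of Ray--Knight type (Proposition~\ref{prop:RK}). For upper bounds on $T_n$, and only for these, we also use
\begin{itemize}
\item[(AC)] For some $m$, the law $P_{m,\theta_0}$ has a non-zero absolutely continuous component.
\end{itemize}

Our main result, Theorem~\ref{thm:main}, shows that an error $o(n^{-1/2})$ forces (S), that an error $o(n^{-1})$ forces (Q), and that an error $o(n^{-2})$ forces (N). Conversely, on small balls (S) gives $\Delta_n=O(n^{-1})$ and (Q) gives $\Delta_n=O(n^{-3/2})$. For $d=1$ we find the exact order of $\Delta_n$ for every family (Theorem~\ref{thm:one}). Up to affine changes, exactly one family has order $n^{-2}$.

For a given parametrisation, normal approximation bounds of order $n^{-1/2}$ are due to \citet{AR}, \citet{AL}, \citet{Pinelis} and \citet{AG}. Improving the approximation by a transformation is an older idea, the cube root of \citet{WH} being a standard example. For $d=1$ the solution $q=\int(\Lambda'')^{2/3}$ of \eqref{skew} is well known; see \citet{Hougaard}. \citet{Efron} asked how nearly a one-parameter family can be normalised by a single monotone map, and gave a diagnostic for it. Approximation by Gaussian experiments is a central subject of \citet{LeCam}. Two close antecedents in that theory are \citet{Mammen}, who found the optimal local approximation of a one-parameter exponential family by Gaussian experiments of constant variance, and \citet{Carter}, who obtained order $n^{-1/2}$ for multinomial families.

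Our upper bounds rest on the familiar saddlepoint formula \citep{Daniels,BN}, and the gain from removing skewness is classical in substance. The main contributions are the lower bounds, which apply to all transformations, and the identification of the exceptional families. We know of no earlier results of this kind.

Section~\ref{sec:general} states and proves the general theorem. Section~\ref{sec:examples} classifies the one-parameter families and treats examples with several parameters.

\section{Bounds on the best attainable normal approximation}\label{sec:general}

Write $\delta_h^2f(x)=f(x+h)-2f(x)+f(x-h)$. We shall use the following form of a theorem of \citet{Whitney}. A proof is included because our functions need not be measurable.

\begin{lemma}\label{lem:W}
Let $f$ be a bounded function on a closed ball $B\subset\R^d$ of radius $R$, and let $0<r\le R$. Suppose that $|\delta_h^2f(x)|\le\eta$ whenever $x\pm h\in B$ and $|h|\le r$. Then $\sup_B|f-\ell|\le C_d\,\eta R^2/r^2$ for some affine function $\ell$.
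\end{lemma}

\begin{proof}
Since $\delta^2_{mh}f(x)=\sum_{|j|<m}(m-|j|)\delta^2_hf(x+jh)$, all second differences in $B$ are bounded by $\eta'=4\eta R^2/r^2$. On a segment, let $M$ be the supremum of the distance between $f$ and its chord. Each point of the segment is the midpoint of an endpoint and another point of it. Hence $M\le M/2+\eta'/2$, so $M\le\eta'$. Let $\ell$ interpolate $f$ at the vertices of a regular simplex inscribed in $B$. Induction over the faces gives $|f-\ell|\le d\eta'$ on the simplex, which contains the concentric ball of radius $R/d$. The chord estimate along radii extends the bound to $B$.
\end{proof}

The idea behind the lower bounds is that the log-density of $P_{n,\theta}$ becomes affine in $\theta$ when $n\Lambda(\theta)$ is added. A nearby family of normal laws must almost share this property over steps of length $n^{-1/2}$. Its log-densities are quadratic polynomials, so we obtain difference equations for their coefficients. Lemma~\ref{lem:W} turns these into restrictions on $\Lambda$.

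Below, $u_n\lesssim v_n$ means $u_n\le Cv_n$ for all large $n$, and $\asymp$ means that this holds in both directions. Constants may depend on the family and on the balls involved, but never on $n$.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $\theta_0\in\Theta$. For every sufficiently small ball $U$ centred at $\theta_0$:
\begin{itemize}
\item[(a)] if {\rm(S)} fails, then $\Delta_n(U)\asymp n^{-1/2}$;
\item[(b)] if {\rm(S)} holds and {\rm(Q)} fails, then $\Delta_n(U)\asymp n^{-1}$;
\item[(c)] if {\rm(Q)} holds and {\rm(N)} fails, then $n^{-2}\lesssim\Delta_n(U)\lesssim n^{-3/2}$;
\item[(d)] if {\rm(N)} holds, then $\Delta_n(U)=0$.
\end{itemize}
The lower bounds hold for both $\Delta_n(U)$ and $T_n(U)$, and for every ball $U\ni\theta_0$ with closure in $\Theta$. Under {\rm(AC)}, the upper bounds hold for $T_n(U)$ as well.
\end{theorem}

The proof occupies the next four subsections.

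\subsection{Difference equations for the normal approximation}\label{sec:three}

In Subsections~\ref{sec:three}--\ref{sec:half}, $U$ is centred at $\theta_0$ and $n$ runs through the large members of a subsequence. We suppose that the laws
\[
G_{n,\theta}=\Nor_d\big(a_n(\theta),(nA_n(\theta))^{-1}\big),\qquad\theta\in U,
\]
are at Le Cam distance less than $\eps=\eps_n\to0$ from $(P_{n,\theta})_{\theta\in U}$. Put $r=n^{-1/2}$ and
\begin{equation}\label{defp}
p_{n,\theta}(y)=\Lambda(\theta)+\frac{\log\det A_n(\theta)}{2n}-\frac12(y-a_n(\theta))^\top A_n(\theta)(y-a_n(\theta)).
\end{equation}
The density of $G_{n,\theta}$ is then $(n/2\pi)^{d/2}\exp\{np_{n,\theta}-n\Lambda(\theta)\}$. For given $\theta$ and $h$ we abbreviate $A=A_n(\theta)$ and $A_\pm=A_n(\theta\pm h)$, and likewise $a$ and $a_\pm$.

\begin{lemma}\label{lem:three}
Uniformly in $\theta\pm h\in U$ and $|h|\le r$,
\begin{align}
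A^{-1/2}(A_+-2A+A_-)A^{-1/2}&=O(\eps),\label{e2}\\
\sqrt n\,A^{-1/2}\sum_\pm A_\pm(a_\pm-a)&=O(\eps),\label{e1}\\
n\,\delta_h^2\Lambda(\theta)+\frac12\delta_h^2\log\det A_n(\theta)-\frac n2\sum_\pm(a_\pm-a)^\top A_\pm(a_\pm-a)&=O(\eps).\label{e0}
\end{align}
\end{lemma}

\begin{proof}
For $j=-1,0,1$ let $c_j=\exp\{n(\Lambda(\theta+jh)-\Lambda(\theta)-jh\cdot\mu(\theta))\}$, so that $1\le c_j\le C$. The measure $c_jP_{n,\theta+jh}$ has density $f_j(x)=\exp\{jh\cdot(x-n\mu(\theta))\}$ with respect to $P_{n,\theta}$. In particular $f_1f_{-1}=f_0^2$. Let $\gamma_j$ be the Lebesgue density of $c_jG_{n,\theta+jh}$. Then $\gamma_1\gamma_{-1}=e^{\pi_n}\gamma_0^2$, where $\pi_n=n\,\delta_h^2p_{n,\theta}$ and the difference is taken in $\theta$.

For $u=(u_{-1},u_0,u_1)\in[0,\infty)^3$ put $s=u_{-1}+u_0+u_1$ and
\[
\psi_1=\frac{(u_1+u_{-1})^2}{4s},\qquad\psi_2=\frac{(u_1-u_{-1})^2+4u_0^2}{4s},\qquad\psi_3=\max(\psi_1,\psi_2).
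\]
These functions are convex, positively homogeneous and Lipschitz. The integral of such a function of three densities does not depend on the dominating measure and is Lipschitz in total variation. By Jensen's inequality it cannot increase under a Markov kernel; this is a basic tool in the comparison of experiments \citep{Torgersen}. Using the kernels in both directions, we get $\int\psi_i(\gamma)=\int\psi_i(f)+O(\eps)$ for each $i$.

Now $2\psi_3-\psi_1-\psi_2=|u_1u_{-1}-u_0^2|/s$, which vanishes at $u=f$. With $Y\sim G_{n,\theta}$ and $W=(\gamma_{-1}+\gamma_0+\gamma_1)(Y)/\gamma_0(Y)$ it follows that
\[
\E\big[\,|e^{\pi_n(Y)}-1|/W\,\big]\le C\eps,\qquad \E[W]\le C .
\]
By Markov's inequality, applied twice, $|\pi_n(Y)|\le C\eps$ with probability at least $1/2$.

If $Z\sim\Nor_d(0,I)$ and a polynomial $P$ of degree at most two satisfies $\Prob(|P(Z)|\le\eta)\ge1/2$, then its coefficients are at most $C_d\eta$ in absolute value. This follows by compactness, since a non-zero polynomial vanishes only on a null set. Apply it to $P(z)=\pi_n(a+(nA)^{-1/2}z)$. The quadratic, linear and constant terms give \eqref{e2}, \eqref{e1} and \eqref{e0}.
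\end{proof}

Positivity of $A_n$ converts \eqref{e2} into a bound on first differences. Put $\omega=\sqrt\eps+r$.

\begin{lemma}\label{lem:first}
Uniformly for $\theta$ in a compact subset of $U$ and $|h|\le r$,
\[
A^{-1/2}A_\pm A^{-1/2}=I+O(\omega),\qquad A^{1/2}(a_\pm-a)=O(r).
\]
\end{lemma}

\begin{proof}
Take $v$ with $v^\top Av=1$, and let $N=\lfloor c/\omega\rfloor$ for a small constant $c$. The numbers $u_j=v^\top A_n(\theta+jh)v$ are defined and positive for $|j|\le N$. Let $M$ be their maximum and $s=u_1-u_0$. By \eqref{e2}, $|u_{j+1}-2u_j+u_{j-1}|\le C\eps M$. Summing twice gives
\[
|u_j-1-js|\le C\eps N^2M\le M/8,\qquad|j|\le N .
\]
Hence $M\le\frac87(1+N|s|)$. Positivity at $j=\pm N$ now gives $0<1-N|s|+\frac17(1+N|s|)$, so $|s|\le4/(3N)=O(\omega)$. This proves the first claim. The second then follows from \eqref{e0}.
\end{proof}

\subsection{The lower bounds of order $n^{-1}$ and $n^{-2}$}

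\begin{proposition}\label{prop:QN}
If $n\eps_n\to0$, then {\rm(Q)} holds. If $n^2\eps_n\to0$, then {\rm(N)} holds.
\end{proposition}

\begin{proof}
An invertible affine map of the normal sample space does not change the Le Cam distance. We may therefore assume $a_n(\theta_0)=0$ and $A_n(\theta_0)=I$. Let $B\subset U$ be a closed ball centred at $\theta_0$. Since $\omega\le2r$, applying Lemma~\ref{lem:first} over $O(1/r)$ steps shows that $A_n$, $A_n^{-1}$ and $a_n$ are bounded on $B$, uniformly in $n$.

Thus the polynomials $p_{n,\theta}$ have bounded coefficients. By Lemma~\ref{lem:three}, the coefficients of $\delta_h^2p_{n,\theta}$ are $O(\eps)$ for $|h|\le r$. Lemma~\ref{lem:W} gives polynomials $\tilde p_{n,\theta}$ of degree at most two, \emph{affine in $\theta$}, whose coefficients differ from those of $p_{n,\theta}$ by $O(n\eps)$ on $B$.

The maximum of $c+b\cdot y-\frac12y^\top Ay$ is $c+\frac12b^\top A^{-1}b$, which is locally Lipschitz in the coefficients when $A$ is positive definite. Maximising \eqref{defp} over $y$ therefore gives
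\begin{equation}\label{key}
\Lambda(\theta)+\frac{\log\det A_n(\theta)}{2n}=\max_y\tilde p_{n,\theta}(y)+O(n\eps),\qquad\theta\in B .
\end{equation}
Along a further subsequence, $\tilde p_{n,\theta}$ converges to a polynomial $p_\theta(y)=c(\theta)+b(\theta)\cdot y-\frac12y^\top A(\theta)y$ with affine coefficients. Moreover $A_n\to A$ uniformly on $B$, and $A$ is positive definite there. The limit of \eqref{key} is $\Lambda(\theta)=\max_yp_\theta(y)$, which is (Q).

If $n^2\eps_n\to0$, then \eqref{key} gives in addition
\[
\tfrac12\log\det A(\theta)=\lim_n\ n\Big(\max_y\tilde p_{n,\theta}(y)-\max_yp_\theta(y)\Big),\qquad\theta\in B .
\]
On a line $\theta=\theta_0+sv$, the $n$th term on the right is a ratio $N_n(s)/D_n(s)$ of polynomials of degree at most $2d+1$. Scale the pair $(N_n,D_n)$ to have norm one and pass to a limit $(N,D)\ne(0,0)$. Then $\frac12D\log\det A=N$ for small $s$, so $D\ne0$. Hence
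\[
\log\det A(\theta_0+sv)=\sum_{k=1}^d\log(1+s\lambda_k)
\]
is a rational function of $s$. Here the $\lambda_k$ are the eigenvalues of the symmetric matrix $\partial_vA$. The derivative of a rational function has no non-zero residues. But $\sum_k\lambda_k/(1+s\lambda_k)$ has a positive residue at $-1/\lambda_k$ whenever $\lambda_k\neq0$. So $\partial_vA=0$ for every $v$, and $\Lambda$ is quadratic.
\end{proof}

\subsection{The lower bound of order $n^{-1/2}$}\label{sec:half}

If we only know that $\sqrt n\,\eps_n\to0$, Lemma~\ref{lem:first} no longer bounds $A_n$ on a fixed ball. We first construct approximate solutions of \eqref{skew}, and then show that they cannot oscillate.

\begin{lemma}\label{lem:approx}
Suppose that $\sqrt n\,\eps_n\to0$, and let $V$ be a ball with closure in $U$. There are smooth maps $q_n$ on a neighbourhood of $\bar V$, with $Dq_n$ invertible, such that $\mathcal S_g(q_n)[v]\to\frac23D^3\Lambda[v,v,v]$ uniformly on $\bar V$ and in $|v|\le1$.
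\end{lemma}

\begin{proof}
Increasing $\eps$ if necessary, assume $\eps\ge r^2$, so that $\omega^2=O(\eps)$. Fix $\theta$ near $\bar V$. For $|x|\le1$ set
\[
B(x)=A^{-1/2}A_n(\theta+rx)A^{-1/2},\qquad\alpha(x)=r^{-1}A^{1/2}\big(a_n(\theta+rx)-a\big).
\]
By Lemma~\ref{lem:first}, $B=I+O(\omega)$ and $\alpha=O(1)$. By \eqref{e2} and Lemma~\ref{lem:W},
\[
B(x)=I+B_1(x)+O(\eps),
\]
where $B_1$ is linear, takes symmetric values and is $O(\omega)$. In particular the second differences of $\log\det B$ are $O(\eps)$. For $|x\pm e|\le1$, write $\alpha_\pm=\alpha(x\pm e)-\alpha(x)$. Then \eqref{e1} and \eqref{e0} become
\begin{align}
\sum_\pm B(x\pm e)\,\alpha_\pm&=O(\eps),\label{l1}\\
\frac12\sum_\pm\alpha_\pm\cdot B(x\pm e)\,\alpha_\pm&=e\cdot g_\theta e+rD^3\Lambda(\theta)[x,e,e]+O(\eps).\label{l0}
\end{align}

From \eqref{l1} we get $\delta_e^2\alpha=O(\omega)$, so Lemma~\ref{lem:W} gives $\alpha(x)=J_0x+O(\omega)$ for a bounded matrix $J_0$. Substituting this back into \eqref{l1} gives $\delta_e^2\alpha(x)=-2B_1(e)J_0e+O(\eps)$. We apply Lemma~\ref{lem:W} to $\alpha(x)+B_1(x)J_0x$ and obtain
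\begin{equation}\label{alpha}
\alpha(x)=Jx-B_1(x)Jx+O(\eps)
\end{equation}
for some $J=J_0+O(\omega)$. By \eqref{alpha}, the left-hand side of \eqref{l0} equals
\[
|Je|^2-Je\cdot B_1(x)Je-2\,Je\cdot B_1(e)Jx+O(\eps).
\]
Taking $x=0$, and then $x=e$ with $|e|\le1/2$, we find
\begin{equation}\label{JB}
J^\top J=g_\theta+O(\eps),\qquad-3\,Je\cdot B_1(e)Je=rD^3\Lambda(\theta)[e,e,e]+O(\eps).
\end{equation}

Define a quadratic map $\phi_\theta$ by $\phi_\theta(\theta+rx)=a+rA^{-1/2}(Jx-B_1(x)Jx)$. Take a smooth partition of unity $(\chi_i)$ near $\bar V$, subordinate to balls of radius $r/4$ with centres $\theta_i$ and bounded overlap, with $D^k\chi_i=O(r^{-k})$. Put $q_n=\sum_i\chi_i\phi_{\theta_i}$.

Suppose that the $i$th and $j$th balls meet. Then $A_n(\theta_i)$ and $A_n(\theta_j)$ are comparable. By \eqref{alpha}, both $\phi_{\theta_i}$ and $\phi_{\theta_j}$ approximate $a_n$ on the ball of radius $r/2$ about $\theta_i$. In the rescaled coordinates at $\theta=\theta_i$ these two polynomials therefore differ by $O(\eps)$, and so do their derivatives. In those coordinates $q_n$ equals $Jx-B_1(x)Jx+O(\eps)$ in the $C^2$ norm on the $i$th ball. On that ball,
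\[
(Dq_n)^{-1}D^2q_n[e,e]=-\frac2r\,J^{-1}B_1(e)Je+O(\eps/r),\qquad g=J^\top J+O(\omega).
\]
Now \eqref{JB} gives $\mathcal S_g(q_n)[e]=\frac23D^3\Lambda[e,e,e]+O(\eps/r)$, and $\eps/r\to0$.
\end{proof}

Oscillation will be excluded by a Liouville theorem.

\begin{lemma}\label{lem:liouville}
Let $g$ be a constant positive definite matrix. Let $u:\R^d\to\R^d$ be smooth, with $Du$ everywhere invertible and $\mathcal S_g(u)=0$. Then $u$ is affine.
\end{lemma}

\begin{proof}
After affine changes of the domain and the range, $g=I$, $u(0)=0$ and $Du(0)=I$. A curve $x(s)$ solves $x''=-(Du)^{-1}D^2u[x',x']$ exactly when $u(x(s))$ is affine in $s$. By hypothesis these curves have constant speed, so they exist for all $s$. Let $F(y)=x(1)$ for the solution with $x(0)=0$ and $x'(0)=y$. Then $F$ is smooth, $u(F(y))=y$ and $|F(y)|\le|y|$. In particular $F$ is injective.

Every curve $s\mapsto F(z+s(y-z))$ solves the differential equation, and so has constant speed. With $H=DF^\top DF$ this gives
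\[
(y-z)^\top H(y)(y-z)=(y-z)^\top H(z)(y-z).
\]
Differentiating twice in $z$ at $z=0$ shows that $H(y)$ is a polynomial in $y$.

Let $B_R$ be the closed ball of radius $R$ about $0$. Since $F(B_R)\subset B_R$,
\[
\int_{B_R}\sqrt{\det H}={\rm vol}\,F(B_R)\le{\rm vol}\,B_R\qquad\text{for all }R.
\]
The polynomial $\det H$ must therefore be constant, and its value is $\det H(0)=1$. So the compact set $F(B_R)$ has full volume in $B_R$, and hence equals $B_R$. By injectivity, $|F(y)|=|y|$. The curve $F(sy)$, $0\le s\le1$, has length $|y|$ and joins points at distance $|y|$, so it is straight. Thus $F(y)=y$, and $u$ is the identity.
\end{proof}

\begin{proposition}\label{prop:S}
If $\sqrt n\,\eps_n\to0$, then {\rm(S)} holds.
\end{proposition}

\begin{proof}
We use the blow-up method of elliptic regularity theory.

\emph{A linear estimate.} For a matrix field $M$ let $L_Mu$ be the cubic form $v\mapsto v\cdot MD^2u[v,v]$. Thus $\mathcal S_g(u)=L_Mu$ with $M=g(Du)^{-1}$. For a constant invertible $M_0$, the symbol of $L_{M_0}$ at $\xi\ne0$ sends $w$ to the form $-(v\cdot M_0w)(v\cdot\xi)^2$, and so is injective. Mikhlin's multiplier theorem \citep[Chapter IV]{Stein} gives $\|D^2u\|_{p}\le C\|L_{M_0}u\|_{p}$ for $1<p<\infty$ and compactly supported $u\in W^{2,p}$. Apply this to a cut-off multiple of $u$ and absorb the term containing $M-M_0$. For concentric balls $B'\Subset B$ and $u\in W^{2,p}(B)$ we get
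\begin{equation}\label{CZ}
\|D^2u\|_{L^p(B')}\le C\big(\|L_Mu\|_{L^p(B)}+\|u\|_{W^{1,p}(B)}\big),
\end{equation}
provided that $\sup_B\|M-M_0\|$ is at most a constant $\eta_0(p,M_0)>0$.

\emph{Regularity.} Suppose that $u\in W^{2,4d}_{\rm loc}$ has invertible derivative and solves $\mathcal S_g(u)=f$, with $f$ and $g$ smooth. Then $M=g(Du)^{-1}$ is continuous and belongs to $W^{1,4d}_{\rm loc}$. For the difference quotients $u^h$, H\"older's inequality bounds $L_Mu^h$ in $L^{2d}_{\rm loc}$. So \eqref{CZ}, used on small balls, gives $u\in W^{3,2d}_{\rm loc}$. If $u\in W^{k,2d}_{\rm loc}$ with $k\ge3$, then $M$ is locally Lipschitz, and $L_M\partial^{k-2}u\in W^{1,2d}_{\rm loc}$ because that space is an algebra. The same argument gives $u\in W^{k+1,2d}_{\rm loc}$. Hence $u$ is smooth.

\emph{Compactness.} Choose $\eta\in(0,1/2)$ and a ball $V$ centred at $\theta_0$ so small that
\[
\|g_\theta N^{-1}-g_{\theta_0}\|\le\eta_0(4d,g_{\theta_0})\qquad\text{whenever }\theta\in V\text{ and }\|N-I\|\le\eta .
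\]
Take $q_n$ from Lemma~\ref{lem:approx}, and write $\ell(\theta)={\rm dist}(\theta,\partial V)$. Let $\rho_n(\theta)$ be the largest $\rho\le\ell(\theta)$ such that
\[
\|Dq_n(\theta)^{-1}Dq_n(t)-I\|\le\eta\qquad\text{for }|t-\theta|\le\rho .
\]
By uniform continuity, $m_n=\inf_V\rho_n/\ell$ is positive. We claim that $m_n$ is bounded away from zero.

Suppose instead that $m_n\to0$ along a subsequence. Choose $\theta_n$ with $s_n:=\rho_n(\theta_n)\le2m_n\ell(\theta_n)$, and put
\[
u_n(x)=s_n^{-1}Dq_n(\theta_n)^{-1}\big(q_n(\theta_n+s_nx)-q_n(\theta_n)\big).
\]
Then $Du_n(0)=I$. Since $s_n<\ell(\theta_n)$, maximality gives $\max_{|x|\le1}\|Du_n(x)-I\|=\eta$. For $|x|\le1/(4m_n)$ we have $\rho_n(\theta_n+s_nx)\ge m_n\ell(\theta_n)/2\ge s_n/4$, and so
\[
\|Du_n(x)^{-1}Du_n(x')-I\|\le\eta\qquad\text{for }|x'-x|\le1/4 .
\]
It follows that $Du_n$ and its inverse are locally bounded, uniformly in $n$. With $g$ evaluated at $\theta_n+s_nx$, we also have $\mathcal S_g(u_n)=O(s_n)\to0$.

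The operator $\mathcal S_g$ is unchanged by invertible affine maps of the range. We may thus apply \eqref{CZ} to $Du_n(x)^{-1}(u_n-u_n(x))$ on the ball of radius $1/4$ about $x$. This bounds $u_n$ in $W^{2,4d}_{\rm loc}(\R^d)$. A subsequence converges weakly in that space, and in $C^1_{\rm loc}$, to a map $u$ with invertible derivative. It satisfies $\mathcal S_{g_*}(u)=0$, where the constant matrix $g_*$ is a limit of $g_{\theta_n}$. Hence $u$ is smooth, and it is affine by Lemma~\ref{lem:liouville}. This contradicts $Du(0)=I$ and $\max_{|x|\le1}\|Du(x)-I\|=\eta$, and proves the claim.

The maps $Dq_n(\theta_0)^{-1}(q_n-q_n(\theta_0))$ therefore have derivatives within $\eta$ of $I$ on a fixed ball about $\theta_0$. By \eqref{CZ} they are bounded in $W^{2,4d}$ on a smaller ball. A subsequential limit has invertible derivative and solves \eqref{skew}. It is smooth by the regularity step, so it is a diffeomorphism near $\theta_0$.
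\end{proof}

\subsection{The upper bounds}

Now let $V$ be a ball with $\bar U\subset V$ and $\bar V\subset\Theta$. Write
\[
K(t,\theta)=\Lambda(\theta)-\Lambda(t)-(\theta-t)\cdot\mu(t)
\]
for the Kullback--Leibler divergence of $P_t$ from $P_\theta$. On $\bar V$ it is at least $c|t-\theta|^2$. Let $\varphi_t$ be the characteristic function of $X_1-\mu(t)$ under $P_t$. Fix $\xi_0>0$ with $|\varphi_t(\xi)|\le e^{-c|\xi|^2}$ for $|\xi|\le\xi_0$ and $t\in\bar V$. Laplace's method gives, uniformly on $\bar V$,
\begin{equation}\label{laplace}
\frac1{(2\pi)^{d}}\int_{|\xi|\le\xi_0}\varphi_t(\xi)^n\,{\rm d}\xi=z_n(t)\big(1+O(n^{-2})\big),\qquad z_n(t)=\frac{e^{\beta(t)/n}}{(2\pi n)^{d/2}\sqrt{\det g_t}},
\end{equation}
for a smooth function $\beta$. The saddlepoint approximation to the law of the MLE is the measure
\[
\Pi_{n,\theta}({\rm d}t)=\Big(\frac n{2\pi}\Big)^{d/2}\sqrt{\det g_t}\;e^{-nK(t,\theta)+\beta(t)/n}\,{\rm d}t,\qquad t\in V .
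\]
For measures, $\|\cdot\|$ denotes the total variation norm.

\begin{lemma}\label{lem:saddle}
The following hold uniformly in $\theta\in U$.
\begin{itemize}
\item[(i)] There are Markov kernels $R_n,R_n'$, not depending on $\theta$, with
\[
\|R_nP_{n,\theta}-\Pi_{n,\theta}\|+\|R_n'\Pi_{n,\theta}-P_{n,\theta}\|=O(n^{-1}).
\]
\item[(ii)] If $\sup\{|\varphi_t(\xi)|:t\in\bar V,\ |\xi|\ge\xi_0\}<1$, then {\rm(i)} holds with error $O(n^{-2})$.
\item[(iii)] Under {\rm(AC)}, the law of $\hat\theta_n$ restricted to $V$ is within $O(n^{-2})$ of $\Pi_{n,\theta}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\kappa$ be an even probability density in the Schwartz class whose Fourier transform is supported in the unit ball. Put $\kappa_s(u)=s^{-d}\kappa(u/s)$, with $s=1/\xi_0$ for (i) and $s=n^{-1/2}$ for (ii). In both cases we must obtain the error $O(\tau)$, where $\tau=s^2/n$.

Let $Y=S_n+G$, where $G$ is independent of $S_n$ with density $\kappa_s$. Let $f_\theta$ be the density of $Y$ under $P_\theta$. We identify $t\in V$ with $y=n\mu(t)$. The kernel $R_n$ returns the point of $V$ corresponding to $Y$, or a fixed point if there is none. Define also
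\[
R_n'(y,{\rm d}x)=\frac{\kappa_s(y-x)P_{n,t}({\rm d}x)}{f_t(y)},\qquad m(y)=\int(y-x)\,R_n'(y,{\rm d}x).
\]
The Fourier transforms of $\kappa_s(u)$ and $u\kappa_s(u)$ are $1+O(s^2|\xi|^2)$ and $O(s^2|\xi|)$, and both vanish for $|\xi|>1/s$. Fourier inversion and \eqref{laplace} give
\begin{equation}\label{fm}
f_t(y)=z_n(t)(1+O(\tau)),\qquad m(y)=O(\sqrt n\,\tau).
\end{equation}
In case (ii), the frequencies $\xi_0\le|\xi|\le\sqrt n$ contribute an exponentially small amount.

Since ${\rm d}P_{n,\theta}/{\rm d}P_{n,t}(x)=\exp\{-nK(t,\theta)-(\theta-t)\cdot(y-x)\}$, Jensen's inequality yields
\[
f_\theta(y)\ge f_t(y)\exp\{-nK(t,\theta)-(\theta-t)\cdot m(y)\}.
\]
Let $F_\theta$ be the measure on $n\mu(V)$ whose density is the right-hand side. Then $F_\theta\le\mathcal L_\theta(Y)$. Under our identification, \eqref{fm} gives $\|F_\theta-\Pi_{n,\theta}\|=O(\tau)$. The measure $R_n'F_\theta$ has density
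\[
w(x)=\int_{n\mu(V)}\kappa_s(y-x)\exp\{(\theta-t)\cdot(y-x-m(y))\}\,{\rm d}y
\]
with respect to $P_{n,\theta}$.

Take a ball $V'$ with $U\Subset V'\Subset V$, and let $x=n\mu(\hat t\,)$ with $\hat t\in V'$. Restrict the last integral to $|y-x|\le\sqrt n$, where $t=\hat t+O(|y-x|/n)$. Using $e^z\ge1+z$, the evenness of $\kappa_s$, \eqref{fm} and $\E|G|^2/n=O(\tau)$, we obtain
\[
w(x)\ge1-C\tau\big(1+\sqrt n\,|\hat t-\theta|\big).
\]
The remaining values of $x$ have exponentially small probability. Hence $\int(1-w)_+\,{\rm d}P_{n,\theta}=O(\tau)$. As $F_\theta$ has mass at most one, this gives $\|R_n'F_\theta-P_{n,\theta}\|=O(\tau)$. In particular $F_\theta$ has mass $1-O(\tau)$, so $\|\mathcal L_\theta(Y)-F_\theta\|=O(\tau)$. This proves (i) and (ii).

For (iii), doubling $m$ if necessary, $P_{m,\theta_0}$ dominates a non-zero measure with a smooth compactly supported density. Exponential tilting gives $P_{m,t}=\nu_{0,t}+\nu_{1,t}$, where $\nu_{0,t}$ has such a density and $\nu_{1,t}\geq0$ has mass at most $1-c$ for $t\in\bar V$. Write $n=km+l$ with $0\le l<m$, and remove from $P_{n,t}$ the measure $\nu_{1,t}^{*k}*P_{l,t}$, whose mass is exponentially small. For $|\xi|\ge\xi_0$, the Fourier transform of the remainder is bounded by $k|\hat\nu_{0,t}(\xi)|(1-c')^{k-1}$. By \eqref{laplace}, the remainder has a continuous density whose value at $n\mu(t)$ is $z_n(t)(1+O(n^{-2}))$. Tilting from $t$ to $\theta$ multiplies this value by $e^{-nK(t,\theta)}$. The change of variables $y=n\mu(t)$ gives (iii).
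\end{proof}

Let $q$ be a smooth diffeomorphism on a neighbourhood of $\bar V$, and let $\zeta$ be a smooth vector field on its range. Put $q_n=q-\zeta(q)/n$. For $y=q(t)$ define
\[
k_\theta(y)=K(t,\theta),\qquad l_\theta(y)=\nabla k_\theta(y)\cdot\zeta(y)-\log\frac{\sqrt{\det g_t}}{|\det Dq(t)|}.
\]

\begin{lemma}\label{lem:taylor}
Uniformly in $\theta\in U$, the image of $\Pi_{n,\theta}$ under $q_n$ is within $O(n^{-j/2})$ of a multiple of a normal law, where
\begin{itemize}
\item $j=1$ always;
\item $j=2$ if $D^3k_\theta(q(\theta))=0$ for all $\theta\in U$;
\item $j=3$ if every $k_\theta$ is a quadratic polynomial;
\item $j=4$ if, in addition, $D^3l_\theta(q(\theta))=0$ for all $\theta\in U$.
\end{itemize}
\end{lemma}

\begin{proof}
For large $n$, the map $q_n$ is injective on $\bar V$. The image measure has density $(n/2\pi)^{d/2}\exp\{-nk_\theta-l_\theta-e_{n,\theta}/n\}$ on $q_n(V)$, where $e_{n,\theta}$ is bounded in $C^3$. Substitute $y=q(\theta)+z/\sqrt n$. The exponent differs from its second-order Taylor polynomial at $z=0$ by $O(n^{-j/2}(|z|^3+|z|^4))$. Both are at most $C-c|z|^2$. Now integrate the inequality $|e^u-e^v|\le|u-v|e^{\max(u,v)}$. The normal mass outside $q_n(V)$ is exponentially small.
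\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If one of the lower bounds failed, Proposition~\ref{prop:QN} or~\ref{prop:S} would apply along a subsequence and contradict the hypothesis. These bounds extend to larger balls by monotonicity. Part (d) is immediate. For the upper bounds we take $\zeta=0$. In (a) we take $q$ to be the identity, and $j=1$.

In (b), take $q$ from (S) and $V$ small. We have $K(\theta+u,\theta)=\frac12u\cdot g_\theta u+\frac13D^3\Lambda[u,u,u]+O(|u|^4)$. The point $y=q(\theta)+sDq(\theta)v$ corresponds to $u=sv-\frac12s^2(Dq)^{-1}D^2q[v,v]+O(s^3)$. The coefficient of $s^3$ in $k_\theta$ is therefore $\frac13D^3\Lambda[v,v,v]-\frac12\mathcal S_g(q)[v]$. Thus
\begin{equation}\label{equiv}
\text{\eqref{skew} holds at }\theta\iff D^3k_\theta(q(\theta))=0,
\end{equation}
and we may take $j=2$.

In (c), write $p_\theta(y)=c+b\cdot y-\frac12y^\top Ay=p_0(y)+\theta\cdot Q(y)$, and take $q=A^{-1}b$ on a small $V$. Since $\Lambda(t)=\max_yp_t(y)=p_t(q(t))$, we have $\mu(t)=Q(q(t))$. It follows that $q$ is a diffeomorphism, and that
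\[
k_\theta(y)=\Lambda(\theta)-p_\theta(y)
\]
is quadratic. So we may take $j=3$; by \eqref{equiv} this also shows that (Q) implies (S). An affine change of $y$ centred at $q(t)$ gives
\[
\Lambda(t+u)-\Lambda(t)-u\cdot\mu(t)=\tfrac12(L_tu)^\top(I-B_t(u))^{-1}L_tu ,
\]
where $L_t^\top L_t=g_t$ and $B_t$ is linear with symmetric values, bounded uniformly in $t\in\bar V$. By analytic continuation to imaginary $u$,
\[
|\varphi_t(\xi)|=\exp\big\{-\tfrac12(L_t\xi)^\top(I+B_t(\xi)^2)^{-1}L_t\xi\big\}\le\exp\Big\{-\frac{c|\xi|^2}{1+C|\xi|^2}\Big\}.
\]
Hence Lemma~\ref{lem:saddle}(ii) applies.

In each case Lemma~\ref{lem:saddle} shows that $\Pi_{n,\theta}$ has mass $1+O(n^{-j/2})$, so the multiple in Lemma~\ref{lem:taylor} can be replaced by one. Composing the kernels with $q_n$ and its inverse gives $\Delta_n(U)=O(n^{-j/2})$. Under (AC) we use Lemma~\ref{lem:saddle}(iii) instead. The map $q_n\circ\mu^{-1}$ on $\mu(V)$ has bounded range, so it extends to a one-to-one Borel map of $\R^d$. This gives the same bound for $T_n(U)$.
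\end{proof}

\begin{remark}
\textbf{(1)} Lemmas~\ref{lem:three} and~\ref{lem:first} and the proof of Proposition~\ref{prop:QN} work for normal laws of any fixed dimension, not only $d$. With this extra freedom, an error $o(n^{-1})$ still forces $\Lambda$ to be rational, and an error $o(n^{-2})$ still forces (N).\\
\textbf{(2)} For $d\ge2$ we have not determined the exact order in case (c) of Theorem~\ref{thm:main}. For $d=1$ it is found in the next section.\\
\textbf{(3)} The bounds of \citet{AL} have explicit constants and concern one parameter value and a prescribed standardisation. Our constants are not explicit. Uniformity over a ball is essential to our lower bounds, since a single continuous law on $\R$ can be normalised exactly by its quantile transformation.
\end{remark}

\section{The optimal order in particular families}\label{sec:examples}

We first settle the one-parameter case. We then interpret (Q) probabilistically, and show that cases (a), (b) and (c) all occur with two parameters.

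\subsection{One-parameter exponential families}

The \emph{Poisson--exponential family} is given by $\Lambda(\theta)=-1/\theta$, $\theta<0$. Under $P_\theta$ an observation is the sum of a Poisson number of independent exponential variables, where both the number and the summands have mean $-1/\theta$. This is the Tweedie family with variance function $2\mu^{3/2}$, which \citet{Bartlett} single out for a different property. We identify families that differ by affine changes of the observation and the parameter.

\begin{theorem}\label{thm:one}
Let $d=1$, and let $U$ be any bounded open interval with closure in $\Theta$.
\begin{itemize}
\item[(i)] For the normal location family, $\Delta_n(U)=T_n(U)=0$.
\item[(ii)] For the Poisson--exponential family, $\Delta_n(U)\asymp T_n(U)\asymp n^{-2}$. This order is attained by the statistic
\begin{equation}\label{best}
\sqrt{\bar X_n}-\frac{\log\bar X_n}{12n},
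\end{equation}
modified on an event of exponentially small probability.
\item[(iii)] For every other family, $\Delta_n(U)\asymp n^{-1}$. Under {\rm(AC)} we also have $T_n(U)\asymp n^{-1}$, and this order is attained by $q(\hat\theta_n)$ with $q=\int(\Lambda'')^{2/3}$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is clear. Suppose that (Q) holds at some point, so that $\Lambda=c+b^2/(2A)$ near it. If $A$ is constant, (N) holds. Otherwise polynomial division shows that $\Lambda$ is an affine function plus $\lambda/A(\theta)$, with $\lambda>0$ by strict convexity. A Laplace transform on an interval determines the measure, so the family is Poisson--exponential. The lower bounds in (ii) and (iii) now follow from Theorem~\ref{thm:main}.

Equation \eqref{skew} reads $q''/q'=\frac23\Lambda'''/\Lambda''$. Its solution $q=\int(\Lambda'')^{2/3}$ is a diffeomorphism on all of $\Theta$. The proof of the upper bound in Theorem~\ref{thm:main}(b) therefore applies to every $U$, which gives (iii).

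The Poisson--exponential family satisfies (AC). It also satisfies (Q) on all of $\Theta$, with $p_\theta(y)=2y+\theta y^2$ and $q(\theta)=-1/\theta=\sqrt{\mu(\theta)}$. With $y_0=q(\theta)$ we find
\[
k_\theta(y)=\frac{(y-y_0)^2}{y_0},\qquad l_\theta(y)=\frac{2(y-y_0)}{y_0}\,\zeta(y)+\frac12\log\frac y2 .
\]
Hence $l_\theta'''(y_0)=6\zeta''(y_0)/y_0+y_0^{-3}$. This vanishes for every $y_0$ when $\zeta(y)=\frac16\log y$. With that choice $q_n(\hat\theta_n)$ is \eqref{best}. Lemma~\ref{lem:saddle}(iii) and Lemma~\ref{lem:taylor} with $j=4$ give $T_n(U)=O(n^{-2})$.
\end{proof}

\begin{remark}
\textbf{(1)} In the generalised gamma scale families treated by \citet{AL}, the sufficient statistic has a gamma law. The optimal order is $n^{-1}$, and it is attained by the cube root of that statistic. No one-to-one transformation, even one depending on $n$, improves on the order of the Wilson--Hilferty approximation in the sense of \eqref{defT}.\\
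\textbf{(2)} Part (iii) covers the Poisson, binomial and negative binomial families. For these the order $n^{-1}$ is reached by adding the noise of Lemma~\ref{lem:saddle} to $S_n$ before transforming.
\end{remark}

\subsection{Families of Ray--Knight type}

\begin{proposition}\label{prop:RK}
Let $X\sim P_{\theta_0}$ and $Z\sim\Nor_d(0,I)$ be independent. Condition {\rm(Q)} holds at $\theta_0$ if and only if there are a vector $m$, a $d\times d$ matrix $L$ and a homogeneous quadratic map $H:\R^d\to\R^d$ such that
\begin{equation}\label{RK}
X+H(Z)\stackrel{\rm d}{=}m+LZ+H(Z).
\end{equation}
\end{proposition}

\begin{proof}
After an affine change of $y$, condition (Q) says that for small $u$
\[
\Lambda(\theta_0+u)-\Lambda(\theta_0)=M(u):=\max_y\big\{u\cdot(m+Ly+H(y))-\tfrac12|y|^2\big\}
\]
for some $m$, $L$ and $H$. Completing the square gives
\[
\E\big[e^{u\cdot(m+LZ+H(Z))}\big]=e^{M(u)}\,\E\big[e^{u\cdot H(Z)}\big].
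\]
So (Q) says exactly that the two sides of \eqref{RK} have the same Laplace transform near zero.
\end{proof}

Identity \eqref{RK} has the form of the Ray--Knight theorem of \citet{EKMRS} for the local times of a symmetric Markov process. Such processes supply examples in every dimension. Let $D-W$ be positive definite, with $D$ diagonal and $W$ symmetric with non-negative entries and zero diagonal. For $b\in(0,\infty)^d$ and small $\theta$, put
\[
\Lambda(\theta)=b^\top(D-W-{\rm diag}\,\theta)^{-1}b=\sum_{k\ge0}\ \sum_{i_0,\ldots,i_k}\frac{b_{i_0}W_{i_0i_1}\cdots W_{i_{k-1}i_k}b_{i_k}}{\prod_{j=0}^k(D_{i_ji_j}-\theta_{i_j})}.
\]
The series converges because $D^{-1/2}WD^{-1/2}$ has spectral radius less than one, by the Perron--Frobenius theorem. Each term is the Laplace transform of a finite positive measure. Hence $e^{\Lambda(\theta)-\Lambda(0)}$ is the Laplace transform of a compound Poisson law, that of the occupation times of a Poisson number of Markov paths. The terms with $k=0$ ensure (AC).

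Here (Q) holds at $0$ with $q(\theta)=(D-W-{\rm diag}\,\theta)^{-1}b$, and $\mu_i=q_i^2$. The coordinatewise square root of $\bar X_n$ is therefore within $O(n^{-3/2})$ of a normal law in total variation, uniformly near $\theta=0$.

\subsection{Two families with two parameters}

\subsubsection{The normal distribution with unknown mean and variance}

Use as coordinates the mean $m$ and the cube root $w$ of the variance. If $(m_0,w_0)$ are the true values, then
\[
k_\theta(m,w)=\frac{(m-m_0)^2}{2w_0^3}+\frac12\Big(\frac{w^3}{w_0^3}-1-3\log\frac w{w_0}\Big).
\]
All third derivatives vanish at $(m_0,w_0)$, so (S) holds by \eqref{equiv}. The function $\Lambda$ contains a logarithm and is not rational, so (Q) fails. Since (AC) holds, $\Delta_n(U)\asymp T_n(U)\asymp n^{-1}$ on small balls.

\subsubsection{The bivariate normal inverse Gaussian distribution}

Let $\Lambda(\theta)=1-\sqrt{1-|\theta|^2}$ on the unit disc. This family is generated by a planar Brownian motion observed at an independent inverse Gaussian time, and it satisfies (AC).

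\begin{proposition}
For this family {\rm(S)} fails at every point. Hence $\Delta_n(U)\asymp T_n(U)\asymp n^{-1/2}$ for every ball $U$ with closure in the disc.
\end{proposition}

\begin{proof}
A direct calculation gives $K(t,\theta)=\sqrt{1-|\theta|^2}\,(\cosh\varrho(t,\theta)-1)$, where $\varrho$ is the hyperbolic distance in the Klein model of the disc. Along a curve $t(s)$, the third derivative of $\cosh\varrho(t(s),t(0))$ at $s=0$ is $3/2$ times the derivative of the squared hyperbolic speed. Suppose that $q$ satisfies (S). By \eqref{equiv}, every curve along which $q$ is affine has constant hyperbolic speed.

Take a complex coordinate $z$ in which the hyperbolic metric is $2\kappa|{\rm d}z|^2$, and put $\sigma=(\log\kappa)_z$. Curvature $-1$ means that $\sigma_{\bar z}=\kappa$. Since $Dq$ is invertible, there are smooth complex functions $\alpha,\beta,\gamma$ with
\[
q_{zz}=\alpha q_z+\bar\gamma q_{\bar z},\qquad q_{z\bar z}=\beta q_z+\bar\beta q_{\bar z}.
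\]
The curves along which $q$ is affine solve $z''=-(\alpha z'^2+2\beta|z'|^2+\gamma\bar z'^2)$. Constancy of $\kappa|z'|^2$ on all of them forces $\gamma=0$ and $\alpha=\sigma-2\bar\beta$.

Comparing coefficients in $(q_{zz})_{\bar z}=(q_{z\bar z})_z$ gives $\alpha_{\bar z}=\beta_z+|\beta|^2$ and $\alpha\bar\beta=(\bar\beta)_z+\bar\beta^2$. The first equation shows that $\beta_z$ is real, and the two become
\[
3\beta_z=\kappa-|\beta|^2,\qquad\beta_{\bar z}=\bar\sigma\beta-3\beta^2 .
\]
Differentiating these in $\bar z$ and $z$ respectively, we get
\[
3\beta_{z\bar z}=3\bar\sigma\beta_z+3\beta|\beta|^2-\beta\beta_z,\qquad3\beta_{z\bar z}=3\bar\sigma\beta_z+3\kappa\beta-18\beta\beta_z .
\]
Subtraction yields $8\beta\beta_z=0$, and hence $\beta_z\equiv0$. Then $\bar\beta$ is holomorphic and $\kappa=|\beta|^2$, so $\log\kappa$ is harmonic. This contradicts $(\log\kappa)_{z\bar z}=\kappa>0$.

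The orders follow from Theorem~\ref{thm:main}(a), whose upper bound was proved without any restriction on the size of $U$.
\end{proof}

\end{document}
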